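# Breakpoints and Newton Cycles in the Univariate Reformulation of the Convex Celis-Dennis-Tapia Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang reduced the strictly convex Celis-Dennis-Tapia problem, with $n$ variables and $m$ linearized constraints, to one equation $\phi(\mu)=0$ with $\phi$ monotone and piecewise differentiable. We determine how many breakpoints $\phi$ can have. The maximum is exactly $2m$, and the positions can be prescribed. If the inner subproblem contains one more convex quadratic constraint, the maximum lies between $4m(2n-m-2)$ and $4m(2n-m)$. For any fixed number $k$ of inner constraints it has order $mn^{k-1}$, even for separable problems whose constraints are arbitrarily close to one ball. We also show that a single breakpoint can defeat the safeguarded Newton method proposed for the equation. For $n>m\ge2$ and every relative tolerance below one, there is an open set of strictly convex problems on which that method, with exact arithmetic and exact inner solves, never stops.

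**Keywords:** CDT problem, trust-region algorithms, parametric optimization, breakpoints, Newton's method.

**Abbreviated Title:** Breakpoints of the CDT equation.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad q(d)\equiv g^Td+\tfrac12d^TBd,\quad d\in\mathbf R^n \tag{1.1}$$

$$\text{subject to}\quad \|d\|\le\delta \tag{1.2}$$

$$\text{and}\quad \|A^Td+h\|\le\theta, \tag{1.3}$$

where $B$ is symmetric positive definite, $A\in\mathbf R^{n\times m}$, $1\le m\le n$, $\delta>0$, and the norm is Euclidean. The number $\theta$ exceeds $\theta_{\min}$, the least value of $\|A^Td+h\|$ on the ball (1.2). Celis, Dennis and Tapia [3] introduced this subproblem, now called the CDT problem, to globalize SQP methods.

Zhang [12] solves it by moving (1.3) into the objective. Put

$$\phi(d)=\tfrac12(\|A^Td+h\|^2-\theta^2),\qquad \psi_1(d)=\tfrac12(\|d\|^2-\delta^2),$$

and for $\mu\ge0$ let $\mathcal P(\mu)$ be the problem

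$$\text{minimize}\quad q(d)+\mu\phi(d)\quad\text{subject to}\quad\psi_i(d)\le0,\quad i=1,\dots,k. \tag{1.4}$$

The CDT problem corresponds to $k=1$. We also allow further convex quadratic functions $\psi_2,\dots,\psi_k$. These arise, for instance, when the linearized constraints are split into groups with separate tolerances. Let $d(\mu)$ be the unique solution of $\mathcal P(\mu)$, and write $\phi(\mu)=\phi(d(\mu))$. Finally, let

$$d(\mu,\lambda)=-(B+\mu AA^T+\lambda I)^{-1}(g+\mu Ah).$$

The following is proved in [12, Section 2].

**Theorem 1.1 (Zhang)** *Let $k=1$. Then $d(\mu)=d(\mu,\lambda(\mu))$, where $\lambda(\mu)$ is the least $\lambda\ge0$ with $\|d(\mu,\lambda)\|\le\delta$. The functions $\lambda(\mu)$, $d(\mu)$ and $\phi(\mu)$ are continuous, and differentiable away from isolated points. The function $\phi(\mu)$ is non-increasing. If $\phi(0)>0$, it has a zero $\mu^*$, and $d(\mu^*)$ solves the CDT problem.*

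We call $\mu>0$ a *breakpoint* if $\phi$ is not differentiable there. Theorem 1.1 gives no count of the breakpoints. Nor does it say whether they can harm the safeguarded Newton method of [12], whose reliability is supported there by experiments.

Related questions have been studied in parametric optimization. Hauenstein et al. [5] prove that a parametric semidefinite program has finitely many transition points. Murty [9], Gärtner, Jaggi and Maria [4], and Mairal and Yu [7] construct solution paths with exponentially many pieces for linear programs, support vector machines and the Lasso. Those paths are piecewise linear, and they are long because many constraints provide many active sets. In (1.4), with $k$ fixed, the same few active sets must recur. Nie and Ranestad [10] show that a generic quadratic program with $s$ active quadratic constraints has $2^s\binom ns$ complex critical points. Counts of this type yield upper bounds, but do not tell how many solutions are real and lie on a path of minimizers. We know of no earlier determination of the order of growth in $n$ for fixed $k$.

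Let $M(n,m,k)$ be the largest possible number of breakpoints. We prove that

$$M(n,m,1)=2m, \tag{1.5}$$

$$4m(2n-m-2)\le M(n,m,2)\le4m(2n-m), \tag{1.6}$$

$$\frac m{2k}\Big(\frac nk\Big)^{k-1}\le M(n,m,k)\le2km\Big(\frac{4en}k\Big)^{k-1},\qquad 1\le k\le n. \tag{1.7}$$

We then give a CDT problem with $B=I$ and one breakpoint on which the Newton method of [12] runs forever in exact arithmetic.

Section 2 proves a general upper bound and (1.5). Section 3 contains the constructions for (1.6) and (1.7). Section 4 treats Newton's method, and Section 5 discusses the limits of the results.

Throughout, $B$ is positive definite and some point satisfies all the constraints of (1.4) strictly. No other nondegeneracy is assumed.

## 2 Counting breakpoints

For $S\subseteq\{1,\dots,k\}$, consider the system

$$\nabla q(d)+\mu\nabla\phi(d)+\sum_{i\in S}\lambda_i\nabla\psi_i(d)=0,\qquad\psi_i(d)=0\quad(i\in S). \tag{2.1}$$

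Suppose it has a real solution with $\mu=\mu_0\ge0$, non-negative multipliers, and linearly independent gradients $\nabla\psi_i(d)$, $i\in S$. The matrix

$$H=B+\mu_0AA^T+\sum_{i\in S}\lambda_i\nabla^2\psi_i$$

is positive definite, so the Jacobian of (2.1) in $(d,\lambda)$ is nonsingular. By the implicit function theorem, the nearby solutions, real or complex, form a single *branch* $(d_S(\mu),\lambda_S(\mu))$. It is analytic in $\mu$ and in the data. For real $\mu\ge0$, convexity gives $d_S(\mu)=d(\mu)$ whenever $d_S(\mu)$ is feasible and $\lambda_S(\mu)\ge0$.

We call $S$ a *basis* at $\mu_0$ if $d(\mu_0)$ solves (2.1) with independent gradients and strictly positive multipliers. The empty set is allowed. A basis always exists: Lagrange multipliers exist by strict feasibility, and any multiplier vector of minimal support provides one.

We call $\mu_0>0$ a *simple crossing of type $(S,j)$* if $S$ is a basis at $\mu_0$, the only other active constraint is $\psi_j$, and

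$$\gamma\equiv\frac{d}{d\mu}\psi_j(d_S(\mu))\Big|_{\mu=\mu_0}\ne0.$$

The first lemma is standard sensitivity analysis.

**Lemma 2.1** *Let $\mu_0$ be a simple crossing of type $(S,j)$, and let $T=S\cup\{j\}$.*

1. *The gradients indexed by $T$ are independent, and $S$ is the only basis at $\mu_0$.*
2. *Near $\mu_0$, we have $d(\mu)=d_S(\mu)$ on one side and $d(\mu)=d_T(\mu)$ on the other. On the latter side $T$ is a basis, and its branch satisfies $\lambda_j(\mu_0)=0$ and $\lambda_j'(\mu_0)\ne0$.*
3. *The point $\mu_0$ is a breakpoint.*
4. *Every sufficiently close convex problem has a simple crossing of the same type near $\mu_0$.*

**Proof:** Let $y=\nabla\phi$ and $w=\nabla\psi_j$ at $d(\mu_0)$. Let the columns of $Z$ be a basis of the space orthogonal to the gradients indexed by $S$, and put $P=Z(Z^THZ)^{-1}Z^T$. Differentiation of (2.1) gives $d_S'=-Py$, so $\gamma=-w^TPy$. Hence $Pw\ne0$, which makes the active gradients independent. The multipliers are then unique, and the first statement follows.

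The branch for $T$ therefore exists. At $\mu_0$ it satisfies $d_T'=-P(y+\lambda_j'w)$ and $w^Td_T'=0$, so

$$\lambda_j'=\gamma/w^TPw.$$

Thus $d_S(\mu)$ is feasible when $\gamma(\mu-\mu_0)$ is small and negative. When it is small and positive, $d_T(\mu)$ is feasible with positive multipliers. This proves the second statement.

The one-sided derivatives of $\phi(\mu)$ differ by

$$y^Td_T'-y^Td_S'=\gamma^2/w^TPw>0,$$

which proves the third. The last holds because a simple zero of $\psi_j(d_S(\mu))$ survives perturbation, as do linear independence and all the strict inequalities involved. □

For degenerate data, a breakpoint need not be a simple crossing. The next bound covers that case as well.

**Theorem 2.1** *The number of points $\mu>0$ at which $d(\mu)$ is not analytic, and hence the number of breakpoints, is at most*

$$U(n,m,k)=\sum_{s=1}^ks\binom ks2^s\left[\binom ns-\binom{n-m}s\right]. \tag{2.2}$$

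**Proof:** Let $\mu_0$ be such a point and let $S$ be a basis there. Suppose that $\psi_j(d_S(\mu))$ vanishes identically for every active $j\notin S$. Then $d_S(\mu)$ is feasible with positive multipliers on both sides of $\mu_0$. So $d(\mu)=d_S(\mu)$ is analytic, a contradiction.

Hence, for some $j\notin S$, the analytic function $\psi_j(d_S(\mu))$ has an isolated zero at $\mu_0$. It follows that $(d(\mu_0),\lambda_S(\mu_0),\mu_0)$ is an isolated complex solution of the system consisting of (2.1) and $\psi_j(d)=0$. With $s=|S|+1$, this system has $n+s$ equations and unknowns. There are $s\binom ks$ pairs $(S,j)$ for each $s$. It remains to bound the number of isolated solutions for one pair.

We use Bernstein's theorem [1]. It states that a square polynomial system has at most $V$ isolated complex solutions with no zero coordinate, where $V$ is the mixed volume of polytopes containing its Newton polytopes. The mixed volume is multilinear under Minkowski addition, and is normalized to equal one for copies of the full-dimensional unit simplex.

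After an orthogonal change of variables, the last $n-m$ rows of $A$ vanish. Let $X$, $Y$ and $Y_0$ be the unit simplices in the exponents of $d$, of $(\lambda,\mu)$, and of $\lambda$, respectively. The Newton polytopes lie in

- $X+Y$ for the first $m$ stationarity equations,
- $X+Y_0$ for the other $n-m$ stationarity equations,
- $2X$ for the $s$ constraint equations.

A generic translation of the unknowns preserves these inclusions and makes all coordinates of the isolated solutions nonzero.

Now expand the mixed volume by multilinearity. Each term is $2^s$ times a mixed volume of unit simplices, which is at most one. Such a term vanishes unless $X$ occurs exactly $n$ times, that is, unless exactly $s$ stationarity equations contribute $Y$ or $Y_0$. It also vanishes if all $s$ contribute $Y_0$, because $\dim Y_0=s-1$. This leaves $\binom ns-\binom{n-m}s$ terms, and (2.2) follows. □

In particular,

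$$U(n,m,1)=2m,\qquad U(n,m,2)=4m(2n-m). \tag{2.3}$$

To produce crossings we use the following identity.

**Lemma 2.2** *Let $\sigma_1,\dots,\sigma_p$ be distinct positive numbers, and let $0<t_1<\dots<t_{2p}$. There exist $\alpha,\beta\in\mathbf R^p$ and $R>0$ such that*

$$\sum_{l=1}^p\Big(\alpha_l+\frac{\beta_l}{t+\sigma_l}\Big)^2-R^2=\frac{\prod_{i=1}^{2p}(t-t_i)}{\prod_{l=1}^p(t+\sigma_l)^2}. \tag{2.4}$$

**Proof:** Expand the right-hand side in partial fractions. The constant term is one. The coefficient of $(t+\sigma_l)^{-2}$ is

$$\prod_i(\sigma_l+t_i)\Big/\prod_{r\ne l}(\sigma_r-\sigma_l)^2>0.$$

Write it as $\beta_l^2$, and write the coefficient of $(t+\sigma_l)^{-1}$ as $2\alpha_l\beta_l$. Then (2.4) holds with $\|\alpha\|^2-1$ in place of $R^2$. This number is positive because the right-hand side is negative on $(t_1,t_2)$. □

**Theorem 2.2** *Let $k=1$, let $A$ have rank $m$, and let $0<\mu_1<\dots<\mu_{2m}$. There exist $g$, $h$, $\delta$, and a matrix $B$ arbitrarily close to $I$, for which the breakpoints are exactly $\mu_1,\dots,\mu_{2m}$. Each is a simple crossing of type $(\emptyset,1)$. Consequently (1.5) holds.*

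**Proof:** By the singular value decomposition we may take $A$ diagonal, with positive entries $a_1,\dots,a_m$. Choose $B$ diagonal and close to $I$ so that the numbers $\sigma_l=B_{ll}/a_l^2$, $l\le m$, are distinct. Apply Lemma 2.2 with $p=m$ and $t_i=\mu_i$. Set $\delta=R$, set $g_l=0$ for $l>m$, and set

$$h_l=-a_l\alpha_l,\qquad g_l=-a_l^2(\sigma_l\alpha_l+\beta_l)\qquad(l\le m).$$

Then $d_l(\mu,0)=\alpha_l+\beta_l/(\mu+\sigma_l)$ for $l\le m$, and the other coordinates vanish. By (2.4), $\psi_1(d(\mu,0))$ has a simple zero at each $\mu_i$. These points are breakpoints by Lemma 2.1, and Theorem 2.1 allows no others. □

## 3 Extension to several inner constraints

### 3.1 The order of growth

We add constraints one at a time, each multiplying the number of crossings. This plan is familiar from the piecewise linear constructions [4, 7, 9]. Here the multiplication comes from a new block of $p$ variables. Near each old crossing the newest multiplier rises from zero, and we arrange that the new block then runs along one fixed rational curve. A single quadric meeting that curve $2p$ times therefore creates $2p$ new crossings near every old one.

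**Theorem 3.1** *Let $J_1,\dots,J_k$ be disjoint nonempty subsets of $\{1,\dots,n\}$, of sizes $p_1,\dots,p_k$. Suppose that $J_1\subseteq\{1,\dots,m\}$, and that every other $J_i$ lies either in $\{1,\dots,m\}$ or in its complement. Then there is a problem (1.4) with at least*

$$2^kp_1p_2\cdots p_k$$

*simple crossings. It can be chosen with $\delta=1$, with all matrices diagonal, and with $B$, $A$ and the coefficients of every $\psi_i$ arbitrarily close to $I$, $[I_m\ \,0]^T$ and the coefficients of $\psi_1$, respectively.*

**Proof:** Call a problem *nearly spherical* if its matrices are diagonal, $B$ and the diagonal of $A$ are close to the stated values, and each constraint is close to $\frac12(\|d\|^2-1)$. The origin is then strictly feasible. Until the last paragraph of the proof, $\psi_1$ need not define an exact ball.

We show by induction on $j$ that there are nearly spherical problems, with any required closeness, in the variables $J_1\cup\dots\cup J_j$, having $j$ constraints and $N_j=2^jp_1\cdots p_j$ simple crossings of type $(\{1,\dots,j-1\},j)$. For $j=1$, use the construction in Theorem 2.2 with $A=I_{p_1}$, and divide $g$, $h$ and $\delta$ by $\delta$.

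Suppose that the claim holds for some $j<k$. Let $z\in\mathbf R^p$, $p=p_{j+1}$, be the variables indexed by $J_{j+1}$. Put $\kappa=1$ if $J_{j+1}\subseteq\{1,\dots,m\}$ and $\kappa=0$ otherwise. Choose distinct $\sigma_1,\dots,\sigma_p$ close to one. Add $\frac12\|z\|^2$ to each of $q,\psi_1,\dots,\psi_{j-1}$, add $\frac\kappa2\|z\|^2$ to $\phi$, and add

$$\frac12\sum_{l=1}^p\frac{(z_l-\epsilon)^2}{\sigma_l}$$

to $\psi_j$. For $\epsilon=0$ the branches extend by $z=0$, so all $N_j$ simple crossings remain. By Lemma 2.1 they persist for small $\epsilon>0$. Fix such an $\epsilon$.

Let $T=\{1,\dots,j\}$. Next to each crossing there is an open interval on which $T$ is a basis. Along its branch define

$$t(\mu)=\frac{\lambda_j(\mu)}{1+\kappa\mu+\lambda_1(\mu)+\dots+\lambda_{j-1}(\mu)}.$$

At the crossing, $t=0$ and $t'\ne0$ by Lemma 2.1. Shrink the $N_j$ intervals so that they are disjoint and $t'\ne0$ on each. For some $\bar t>0$, the image of each interval under $t$ contains $(0,\bar t)$.

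The stationarity equation for $z_l$ reads $\sigma_lz_l+t(z_l-\epsilon)=0$. Hence, on every one of these intervals,

$$\frac{\epsilon-z_l}{\epsilon\sigma_l}=\frac1{t+\sigma_l}. \tag{3.1}$$

Apply Lemma 2.2 with $2p$ distinct points of $(0,\bar t)$, and define

$$Q(z)=\sum_{l=1}^p\Big(\alpha_l+\beta_l\frac{\epsilon-z_l}{\epsilon\sigma_l}\Big)^2-R^2,\qquad\psi_{j+1}=\psi_1+\eta Q.$$

For small $\eta>0$, the problem with this additional constraint is nearly spherical.

Along the branches for $T$ we have $\psi_1=0$. So by (3.1) and (2.4), $\psi_{j+1}(d_T(\mu))$ has $2p$ simple zeros in each of the $N_j$ intervals. At such a zero, $d_T(\mu)$ is feasible for the new problem and therefore solves it, with basis $T$. We obtain $2pN_j=N_{j+1}$ simple crossings of type $(T,j+1)$, which completes the induction.

For each unused index $l$, add $\frac12d_l^2$ to $q$ and to all the constraints, and also to $\phi$ if $l\le m$. These variables stay zero. Finally, a diagonal affine change of variables close to the identity turns $\psi_1$ into a multiple of $\frac12(\|d\|^2-1)$, with a factor close to one that we divide out. Neither step affects the crossings. □

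**Corollary 3.1** *The bounds (1.7) hold. In particular, $M(n,m,k)=\Theta(mn^{k-1})$ for fixed $k$, uniformly for $n\ge k$ and $1\le m\le n$.*

**Proof:** Let $p=\lfloor n/k\rfloor$, so that $2p\ge n/k$. Divide the first $kp$ indices into $k$ consecutive blocks of size $p$.

If $m<p$, replace the first block by $\{1,\dots,m\}$. Theorem 3.1 gives $2^kmp^{k-1}\ge2m(n/k)^{k-1}$ breakpoints.

If $m\ge p$, at most one block, not the first, meets both $\{1,\dots,m\}$ and its complement. Keep the larger of its two parts. The number of breakpoints is then at least

$$\tfrac12(2p)^k\ge\tfrac12(n/k)^k\ge\frac m{2k}(n/k)^{k-1}.$$

For the upper bound, use $\binom ns-\binom{n-m}s\le m\binom{n-1}{s-1}$ and $s\binom ks=k\binom{k-1}{s-1}$ in (2.2). Vandermonde's identity gives

$$U(n,m,k)\le km\,2^k\binom{n+k-2}{k-1}\le km\,2^k\frac{(2n)^{k-1}}{(k-1)!}.$$

Since $(k-1)!\ge(k/e)^{k-1}$, the result follows. □

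### 3.2 The sharp constant for two constraints

For $k=2$ a different construction shows that (2.2) is exact to within a factor $1-2/n$. It uses widely separated scales, so that the variables need not be divided into blocks.

**Theorem 3.2** *The bounds (1.6) hold for all $1\le m\le n$.*

**Proof:** The upper bound is (2.3). For the lower bound we begin with the ball alone. Let $K$ be large, let $\delta^2=3/16$, and take $B$ and $A$ diagonal with

$$B_{ll}=K^{-2l},\quad g_l=-2^{-l}K^{-2l}\quad(l\le n),$$

$$A_{ll}=K^{-2l},\quad h_l=\tfrac34\,2^{-l}K^{-2l}\quad(l\le m).$$

Then $d_l(\mu,\lambda)=2^{-l}\xi_l$, where

$$\xi_l=\frac{1-\frac34u_l}{1+u_l+\lambda K^{2l}},\qquad u_l=\begin{cases}\mu K^{-2l},&l\le m,\\0,&l>m.\end{cases}$$

Note that $|\xi_l|\le1$ for $\mu,\lambda\ge0$, and that

$$\sum_{l<i}\tfrac9{16}4^{-l}=\delta^2-\tfrac34\,4^{-i}. \tag{3.2}$$

Put $\Lambda_r=K^{-2r-1}$. All limits below are taken as $K\to\infty$.

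First we show that $\lambda(\mu)$ oscillates. Let $i\le\min(m+1,n)$ and $(\mu,\lambda)=(K^{2i-1},\Lambda_i)$. Then $\xi_l$ tends to $-\frac34$, $1$ or $0$ according as $l<i$, $l=i$ or $l>i$. By (3.2), $\|d\|^2\to\delta^2+\frac14 4^{-i}$. Since $\|d(\mu,\lambda)\|$ decreases in $\lambda$, for large $K$ we have

$$\lambda(K^{2i-1})>\Lambda_i. \tag{3.3}$$

Next let $i\le m$ and $(\mu,\lambda)=(\frac43K^{2i},0)$. Then $\xi_i=0$ and $\xi_l\to-\frac34$ for $l<i$. The coordinates $l>i$ contribute at most $\frac134^{-i}$ to $\|d\|^2$. By (3.2) again, for large $K$,

$$\lambda(\tfrac43K^{2i})=0. \tag{3.4}$$

Fix $i\le m$. By (3.3), (3.4) and continuity, $\lambda(\mu)$ descends through $\Lambda_i,\dots,\Lambda_n$ on $[K^{2i-1},\frac43K^{2i}]$. Mark the first point of this interval at which it takes each of these values. If $i<n$, it climbs through $\Lambda_n,\dots,\Lambda_{i+1}$ on $[\frac43K^{2i},K^{2i+1}]$. Mark the last point at which it takes each of these values. Within either group, $\lambda(\mu)>0$ between consecutive marked points.

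We claim that for large $K$ the linear function

$$L(d)=\sum_{l=1}^n(-8)^ld_l=\sum_{l=1}^n(-4)^l\xi_l$$

has sign $(-1)^r$ at each marked point with $\lambda=\Lambda_r$. At such a point $\xi_l\to0$ for $l>r$. If $r>i$, then $\mu\le K^{2r-1}$, so $\xi_r\to1$. If $r=i$, then $\xi_i\ge0$ and $\xi_l\to-\frac34$ for $l<i$. In that case $\|d\|=\delta$ and (3.2) force $\xi_i\to\sqrt3/2$. The terms with $l<r$ total less than $4^r/3$ in absolute value, so the claim follows.

Fix such a $K$. On the set where $\lambda(\mu)>0$, the function $L(d(\mu))$ is analytic and changes sign at least

$$\sum_{i=1}^m\big[(n-i)+(n-i-1)\big]=m(2n-m-2)$$

times. Let $Q(d)=L(d)^2-\omega^2$ with $\omega>0$ small. Near each of these zeros of $L(d(\mu))$, the function $Q(d(\mu))$ has two simple zeros.

Now add the constraint $\psi_2=\psi_1+\eta Q$, with $\eta>0$. It is convex, and the origin is strictly feasible. Each of the zeros just found is a simple crossing of type $(\{1\},2)$.

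Near each such zero, the branch for the constraint $\psi_2$ alone is analytic in $\eta$ and equals $d_{\{1\}}$ at $\eta=0$. For small $\eta$ it therefore has a positive multiplier, and $Q$ has a nearby simple zero along it. Since $\psi_1=-\eta Q$ on that branch, this zero is a simple crossing of type $(\{2\},1)$.

Crossings of the two types are distinct, because the basis at a simple crossing is unique. In total there are at least $4m(2n-m-2)$ breakpoints. □

## 4 Failure of Newton's method

We return to the CDT problem, so $k=1$. Write

$$\rho(\mu)=\|A^Td(\mu)+h\|,\qquad\Phi(\mu)=\frac1{\rho(\mu)}-\frac1\theta,\qquad\mathcal N(\mu)=\mu-\frac{\Phi(\mu)}{\Phi'(\mu)}.$$

The reciprocal form goes back to Reinsch [11] and Hebden [6]. Without the ball, $\Phi$ would be concave, and Newton's method would converge monotonically from the left.

### 4.1 A trapping condition

Algorithm 1 of [12] starts at $\mu=0$ with the bracket $(0,\infty)$ and a tolerance $\tau$. It stops if $\Phi(0)>0$, or when $|\rho(\mu)-\theta|\le\tau\theta$. Otherwise the current point replaces the left or right end of the bracket, according as $\Phi(\mu)$ is negative or positive. The next point is $\mathcal N(\mu)$ if that lies in the open bracket, and a regula falsi point if not. We assume exact arithmetic and exact solution of $\mathcal P(\mu)$.

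**Lemma 4.1** *Let $0<\tau<1$ and $0<a<b<c$. Suppose that $\Phi$ is twice continuously differentiable with $\Phi'>0$ on $[0,a]$ and on $[b,c]$, and that*

1. *on $[0,a]$, we have $\rho>2\theta$, $\Phi''>0$ and $b<\mathcal N<c$;*
2. *on $[b,c]$, we have $\rho<(1-\tau)\theta$, $\Phi''<0$ and $0<\mathcal N<a$.*

*Then the algorithm accepts every Newton step and never stops.*

**Proof:** The Newton sequence $\mu_0=0$, $\mu_{i+1}=\mathcal N(\mu_i)$ alternates between the two intervals. On both, $\mathcal N'=\Phi\Phi''/(\Phi')^2<0$. Since $\mu_2>\mu_0$, induction gives

$$\mu_0<\mu_2<\mu_4<\dots<a<b<\dots<\mu_5<\mu_3<\mu_1.$$

Each new point thus lies strictly inside the current bracket. The stopping test fails on both intervals. □

### 4.2 An open set of examples

We choose $\theta$ by the rule proposed in [3] and used in the random tests of [12]:

$$\theta=\min\{\|A^Td+h\|:\ d=-\alpha Ah,\ \alpha\ge0,\ \|d\|\le\delta\}. \tag{4.1}$$

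**Theorem 4.1** *Let $n>m\ge2$ and $0<\tau<1$. There is a nonempty open set of data $(B,A,g,h,\delta)$, with $B$ positive definite, on which (4.1) gives $\theta>\theta_{\min}$ and the algorithm, run exactly, never stops. The set contains a problem for which $B=I$, the condition number of $A$ is 4, and $\phi$ has exactly one breakpoint.*

**Proof:** Let $B=I$, and let $A$ be the $n\times m$ diagonal matrix with entries $4,1,\dots,1$. For $0\le\epsilon\le1$ take

$$g=-(99,\tfrac{33}8,0,\dots,0,\epsilon)^T,\qquad h=-(378,3,0,\dots,0)^T,\qquad\delta^2=96^2+4^2.$$

The minimizer of the residual along $-Ah$ has $\alpha=(1512^2+9)/(6048^2+9)$ and length less than $95<\delta$. Therefore

$$\theta=\frac{17010}{\sqrt{6048^2+9}}\in(2.81,\,2.82).$$

Also $\theta_{\min}=0$, since the residual vanishes at the interior point $(94.5,3,0,\dots,0)^T$.

The first two coordinates of $d(\mu,0)$ are

$$\frac{99+1512\mu}{1+16\mu}\qquad\text{and}\qquad\frac{33/8+3\mu}{1+\mu}.$$

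The last is $\epsilon$, and the rest vanish. The two displayed functions are positive, have negative derivatives, and equal $96$ and $4$ at $\mu=1/8$. So for small $\epsilon$ there is exactly one breakpoint, and it lies near $1/8$.

*The right interval.* For $\mu\ge1$ we have $\|d(\mu,0)\|^2<95^2+4^2+1<\delta^2$, so the ball is inactive. Independently of $\epsilon$,

$$\rho(\mu)^2=\frac{81}{64}\left[\frac1{(\mu+1/16)^2}+\frac1{(\mu+1)^2}\right].$$

Put $x=\mu+17/32$ and $\beta=15/32$. Then $1/\rho=8F(x)/(9\sqrt2)$, where

$$F=\frac{x^2-\beta^2}{(x^2+\beta^2)^{1/2}},\qquad F'=\frac{x(x^2+3\beta^2)}{(x^2+\beta^2)^{3/2}},\qquad F''=\frac{3\beta^2(\beta^2-x^2)}{(x^2+\beta^2)^{5/2}}.$$

Thus $\Phi'>0$ and $\Phi''<0$. Since $F=x+O(x^{-1})$ and $F'=1+O(x^{-2})$,

$$\lim_{\mu\to\infty}\mathcal N(\mu)=\frac{9\sqrt2}{8\theta}-\frac{17}{32}\in(0.03,\,0.04).$$

Take $a=1/10$. As $\rho(\mu)\to0$, there is a $b\ge1$, independent of $\epsilon$, such that the inequalities in condition 2 of Lemma 4.1 hold on all of $[b,\infty)$.

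*The left interval.* Let $\bar d=(96,4,0,\dots,0)^T$. Its residual is $\bar r=(6,1,0,\dots,0)^T$, and $A\bar r=\bar d/4$. For $\epsilon=0$ we also have $g=-\frac{33}{32}\bar d$. The optimality conditions then give

$$d(\mu)=\bar d,\qquad\lambda(\mu)=\frac1{32}-\frac\mu4>0\qquad(0\le\mu\le a).$$

For general $\epsilon$, let $v(\mu,\lambda)$ be $d(\mu,\lambda)$ with its last coordinate set to zero. It does not depend on $\epsilon$. The multiplier is determined by

$$\|v(\mu,\lambda)\|^2+\frac{\epsilon^2}{(1+\lambda)^2}=\delta^2. \tag{4.2}$$

The left side has a negative derivative in $\lambda$. So $\lambda$ and $v$ are analytic in $(\mu,\epsilon^2)$ near $[0,a]\times\{0\}$. In particular $v-\bar d=O(\epsilon^2)$, and (4.2) gives

$$2\bar d^T(v-\bar d)=-\frac{\epsilon^2}{(1+\lambda)^2}+O(\epsilon^4).$$

Consequently

$$\rho^2=37+2(A\bar r)^T(v-\bar d)+O(\epsilon^4)=37-\frac{256\,\epsilon^2}{(33-8\mu)^2}+O(\epsilon^4),$$

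and hence

$$\Phi(\mu)=\frac1{\sqrt{37}}-\frac1\theta+\frac{128}{37^{3/2}}\,\frac{\epsilon^2}{(33-8\mu)^2}+O(\epsilon^4).$$

By analyticity, this expansion may be differentiated twice in $\mu$, uniformly on $[0,a]$. For small $\epsilon>0$ we obtain $\Phi'>0$ and $\Phi''>0$ there. We also obtain $\rho>2\theta$, because $\sqrt{37}>6$.

Moreover, $\Phi'=O(\epsilon^2)$ while $\Phi$ stays below a negative constant. So $\mathcal N>b$ on $[0,a]$ once $\epsilon$ is small enough. Fix such an $\epsilon$, and choose $c$ above the maximum of $\mathcal N$ on $[0,a]$. Lemma 4.1 now applies.

*Perturbation.* The multiplier is positive on $[0,a]$, and the ball is strictly inactive on $[b,c]$. The rule (4.1) is continuous near our data. Hence $\rho$, $\Phi$, $\Phi'$ and $\Phi''$ depend continuously on the data, uniformly on these compact intervals. All the inequalities in Lemma 4.1 are strict, so they hold in a neighborhood, as does $\theta>\theta_{\min}=0$. □

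The random problems of [12, Section 4.3] use Gaussian data, $B=C^TC$ and the rule (4.1). If $\delta$ is drawn with a positive density on $(0,\infty)$, they fall in the set of Theorem 4.1 with positive probability whenever $n>m\ge2$. We make no claim that this probability is large.

## 5 Concluding remarks

Theorem 1.1 can be strengthened to say that $\phi$ is analytic outside at most $2m$ points. Neither this number nor the positions of the points can be restricted further. With additional inner constraints the reformulation still produces one equation, but each constraint raises the worst-case number of pieces by another power of $n$. Separability and well-conditioned Hessians do not prevent this growth.

For $k\ge3$ we have determined the exponent but not the leading constant. The jumps of $\phi'$ in our examples may be very small. Our counts are therefore lower bounds for methods that trace $d(\mu)$ through every change of active set, and not for methods that only seek a zero.

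Theorem 4.1 concerns exact computation. Rounding errors can eventually break the strict nesting of the iterates and trigger the safeguard. The theorem does show that the algorithm as stated admits no global convergence theorem, even for $B=I$. The remedy is the classical one of forcing the bracket to shrink, as in Brent [2] and Moré and Sorensen [8].
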